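# Active Learning on Graphs with Several Convex Regions per Class

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thiessen and Gärtner showed that $r$ geodesically convex classes on a graph of diameter $d$, covered by $s$ shortest paths, can be learned with $O(rs\log d)$ label queries. They proposed allowing several convex regions per class. We study this extension on connected, undirected, unweighted graphs, with $r$ regions and one known vertex in each. Their bound survives if at most one class is non-convex. For two classes that are each a union of two possibly overlapping convex regions, $\Omega(2^s)$ queries can be necessary although $\log d=O(s)$. The base 2 is optimal, as $r\,2^{s+O(\log^2 s)}+O(rs\log d)$ queries always suffice. The proof also lowers the known bound on the number of vertices at a given distance from a vertex from $O(s3^s)$ to $2^{s+O(\log^2 s)}$, again with the optimal base. If every class consists of at most two disjoint regions, the worst-case dependence on $s$ is quadratic.

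## KEYWORDS

active learning, geodesic convexity, unions of convex sets, shortest path cover, lower bounds, BFS-width

## 1 INTRODUCTION

This work asks how far active learning with shortest path covers extends beyond convex classes. A convex class meets a shortest path in one subpath, so binary search finds all label changes on the path. Thiessen and Gärtner [2020] use this to learn $r$ convex classes with $O(rs\log d)$ queries, where $s$ is the size of a shortest path cover and $d$ is the diameter. They note that convexity is restrictive in practice and name classes made of several convex regions as future work.

With several regions, a query reveals the class of a vertex but not its region. Two equal labels on a path then no longer determine the labels between them. Even on a single path, finding one exceptional vertex takes linearly many queries. We therefore give the learner one *seed* vertex in every region, and ask whether a bound polynomial in $r$, $s$, and $\log d$ is still possible.

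Our main result is that it is not, and that the worst-case dependence on $s$ is $2^{s+o(s)}$. Table 1 also lists two special cases with polynomial bounds.

| Assumption | Queries that suffice | Lower bound for two classes |
|---|---|---|
| all but one of $c$ classes are convex | $O(cs\log d)$ | $\Omega(s\log d)$ |
| at most two disjoint regions per class | $O(rs^2+rs\log d)$ | $\Omega(s^2)$, with $d=O(s)$ |
| $r$ regions, possibly overlapping | $r\,2^{s+O(\log^2 s)}+O(rs\log d)$ | $\Omega(2^s)$, with $r=4$ and $\log d=O(s)$ |

**Table 1: Results for connected, undirected, unweighted graphs with seeds. The last lower bound also holds for $2s+1$ pairwise disjoint regions.**

We first give the algorithms and then the lower bounds. The counting argument behind the base 2 is in the appendix.

*Related work.* Thiessen and Gärtner [2021] bound the query complexity of two convex classes by the hull number, the diameter, and the treewidth. Bressan et al. [2025] treat two monophonically convex classes. Bressan et al. [2021] recover clusters that are convex with a margin, and we take the seed assumption from them. In these works each class is a single convex set. The bounds of Afshani et al. [2007] and Dasarathy et al. [2015] allow more general classes, but depend on the cut between them.

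Dumas et al. [2024] proved that a graph covered by $s$ shortest paths has $O(s3^s)$ vertices at any given distance from a vertex, and deduced a bound on its pathwidth. Polynomial pathwidth bounds were later obtained by Baste et al. [2025] for edge covers and by Chen et al. [2026] for vertex covers. The latter still use the $3^s$ construction, and we know of no earlier improvement of the base. Our appendix refines the branching and rerouting argument of Dumas et al. by advancing parallel paths together. A different notion of parallel paths appears in the work of Baste et al.

## 2 QUERYING UNIONS OF CONVEX REGIONS

Let $G=(V,E)$ be a connected, undirected, unweighted graph with $n\ge2$ vertices and diameter $d$. Put $L=\lceil\log_2(d+1)\rceil$. A vertex set is *convex* if it contains every shortest path between any two of its vertices. Convex sets are connected. A *shortest path cover* is a set $\mathcal S$ of shortest paths that together contain all vertices. The paths may intersect, and we write $s=|\mathcal S|\ge 2$.

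The unknown labeling $\lambda$ has *regions* $R_1,\dots,R_r$. These are nonempty convex sets with union $V$, each having a single label. Regions of the same class may overlap unless we say otherwise. The learner receives $G$, $\mathcal S$, and a labeled seed $z_i\in R_i$ for each $i$. It queries labels of vertices and must output $\lambda$.

A nonempty intersection of a region with a cover path is a subpath, which we call a *piece*. Every maximal subpath of constant label contains a piece, so the label changes at most $r-1$ times on each cover path.

To locate the pieces, we use local minima of the distance to a seed. A vertex $v$ of a shortest path $P$ is an *entry point* of $z$ on $P$ if no neighbor of $v$ on $P$ is closer to $z$ than $v$ is.

**LEMMA 1.** *Let $P$ be a shortest path and $z$ a vertex.*

*(a) Every convex set that contains $z$ and meets $P$ contains an entry point of $z$ on $P$.*

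*(b) If $z$ is within distance one of $P$, it has at most three entry points on $P$.*

**PROOF.** (a) Among the vertices of the set on $P$, let $v$ be closest to $z$. A closer neighbor of $v$ on $P$ would lie on a shortest path from $z$ to $v$, and hence in the set.

(b) Let $P=p_0\dots p_t$ and $\operatorname{dist}(z,p_a)\le1$. Suppose there are $k$ entry points other than $p_a$. Walk from $p_a$ to either end. Each step increases the distance to $z$ by at most one, and a step arriving at an entry point does not increase it. Thus $t\le \operatorname{dist}(z,p_0)+\operatorname{dist}(z,p_t)\le 2+t-k$, so $k\le2$. $\square$

A vertex far from a path can have many more entry points. The following bound is proved in the appendix.

**THEOREM 2.** *In a connected, undirected, unweighted graph covered by $s$ shortest paths, every vertex has at most $2^{s+O(\log^2 s)}$ entry points on these paths.*

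This gives our general algorithm.

**THEOREM 3.** *On such a graph, a labeling with $r$ convex regions can be learned from one seed per region with $r\,2^{s+O(\log^2 s)}+(r-1)sL$ queries.*

**PROOF.** Query the entry points of all seeds on all cover paths. By Lemma 1(a), every piece now contains a queried vertex.

Let $v$ be an unqueried vertex of $P\in\mathcal S$. A piece containing $v$ also contains the nearest queried vertex on one side of $v$. Hence the label is constant from each end of $P$ to the nearest queried vertex. Between two consecutive queried vertices, it is constant if their labels agree and changes exactly once otherwise. Binary search finds each of the at most $(r-1)s$ changes with $L$ queries. Theorem 2 bounds the initial queries. $\square$

The algorithm runs in polynomial time, since breadth-first search finds the entry points. Their actual number gives a query bound that can be computed before the first query.

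### 2.1 Two polynomial cases

If a class is convex, its label identifies its region. Every discovered vertex of the class can then serve as a new seed.

**THEOREM 4.** *On a connected, undirected, unweighted graph, suppose that $c-1$ of the $c$ classes are convex and a seed is given in each of them. Then $(c-1)s(2L+3)$ queries suffice, whatever the remaining class is.*

**PROOF.** We learn each convex class $C$ separately. Maintain a known subset $C'\subseteq C$, initially the seed. While some $b\in C'$ is within distance one of an unprocessed path $P\in\mathcal S$, process $P$ by querying the at most three entry points of $b$ on it. If none lies in $C$, then $C$ misses $P$ by Lemma 1(a). Otherwise, two binary searches find the ends of $C\cap P$, and we add this piece to $C'$.

If $C'\ne C$ at the end, connectivity gives an edge from $C'$ to some $v\in C\setminus C'$. A cover path through $v$ must then have been processed, so $v\in C'$, a contradiction. $\square$

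With two disjoint regions per class, the ends of a run of equal labels can play a similar role.

**THEOREM 5.** *On a connected, undirected, unweighted graph, suppose that every class consists of at most two disjoint convex regions. Given one seed per region, $O(rs^2+rs\log d)$ queries suffice.*

**PROOF.** Query the seeds and the ends of all cover paths. The *anchors* of $P\in\mathcal S$ are its two ends, together with both ends of each edge of $P$ whose ends have been queried and have different labels. Each path has at most $2r$ anchors. Apply the following rules until neither makes a new query.

1. If two consecutive queried vertices on a cover path are nonadjacent and have different labels, find a label change between them by binary search.
2. For each anchor $a$ of a path $P$, each direction on $P$, and each $Q\in\mathcal S$, walk from $a$ to the first vertex $b$ within distance one of $Q$, allowing $b=a$. If $b$ exists, query its entry points on $Q$.

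Each use of the first rule finds a new label change, so it costs at most $(r-1)sL$ queries overall. The second costs at most $12rs^2$ by Lemma 1(b).

At termination, a piece $R\cap P$ containing a queried vertex $v$ contains an anchor. Indeed, by the first rule, $v$ lies between two anchors with label $\lambda(v)$, possibly equal to $v$. If neither belonged to $R$, both would belong to the other region of that class. By convexity so would $v$, contradicting disjointness.

Now suppose that $R\cap P$ contains an anchor and is within distance one of a piece $R\cap Q$. For one direction, the vertex $b$ of the second rule lies in $R\cap P$. By Lemma 1(a), the piece $R\cap Q$ contains a queried vertex. As $R$ is connected and contains a seed, all its pieces contain queried vertices. The labels now follow as in Theorem 3. $\square$

## 3 LOWER BOUNDS

Our lower bounds hold for randomized learners that must succeed with probability at least $2/3$. We use a standard argument for singleton concepts [Angluin 1988].

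**LEMMA 6.** *Let $(\lambda_v)_{v\in Y}$ be labelings with the same labeled seeds, where $\lambda_v$ differs from a fixed labeling $\lambda_0$ exactly at $v$. Learning them requires at least $\frac23|Y|-1$ queries.*

**PROOF.** Fix the random choices of a learner making at most $q$ queries, and answer its queries by $\lambda_0$. It behaves identically on all $\lambda_v$ with $v$ unqueried, so it is correct on at most $q+1$ of the labelings. Averaging over the random choices gives $q+1\ge\frac23|Y|$. $\square$

We also use repeatedly that a path which is the unique shortest path between its ends is convex.

### 3.1 The exponential bound

**THEOREM 7.** *For every $s\ge2$, there is a connected subgraph of the square grid with maximum degree three, $n=s(2^s+1)$ vertices, and a cover by $s$ shortest paths, with the following property. Learning two classes from one seed per region requires at least $2^s/3-1$ queries under either promise:*

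*(a) each class is the union of two possibly overlapping convex regions;*

*(b) there are $2s+1$ pairwise disjoint convex regions.*

**PROOF.** Let $h=s-1$. The vertices are the integer pairs $(x,j)$ with $0\le x\le2^s$ and $0\le j\le h$. Include all horizontal edges. For $1\le j\le h$, join $(x,j-1)$ to $(x,j)$ exactly when $x$ is an odd multiple of $2^{h-j}$. Each vertex has at most one vertical edge. Every row is the unique shortest path between its ends, so the rows form a cover and their subpaths are convex.

Put $z=(2^h,0)$ and let $x$ be odd. Consider any path from $z$ to $(x,h)$, and let $(x_j,j)$ be its first vertex in row $j$. Then $x_j$ is an odd multiple of $2^{h-j}$, so $|x_j-x_{j-1}|\ge2^{h-j}$. The length of the path is therefore at least
$$\sum_{j=1}^h(2^{h-j}+1)=2^h-1+h.$$
Equality holds exactly when $x_h=x$ and, for each $j$, the path goes straight along row $j-1$ to $x_j=x_{j-1}\pm2^{h-j}$ and then takes the vertical edge. The $2^h$ choices of signs produce each odd number between $0$ and $2^s$ exactly once. Hence there is a unique shortest path $\gamma_x$ from $z$ to $(x,h)$, and it is convex.

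The union $U$ of rows $0,\dots,h-1$ is also convex. An excursion from $U$ into row $h$ can be shortened by two edges by staying in row $h-1$.

Give label 1 to $U\cup\{(x,h)\}$ and label 0 to the other vertices. For (a), the regions with label 1 are $U$ and $\gamma_x$, with seeds $(0,0)$ and $z$. The regions with label 0 are the two remaining parts of row $h$, with the ends of that row as seeds. For (b), use $\gamma_x$ and the two parts of each row left after deleting $\gamma_x$. The seeds are $z$ and the ends of the rows.

In both cases the labeled seeds do not depend on $x$. Lemma 6 applies to the $2^{s-1}$ vertices $(x,h)$ with $x$ odd. $\square$

In terms of $n$, these graphs require $\Omega(n/\log n)$ queries for two classes with four regions. Four convex classes on the same graphs can be learned with $O(\log^2 n)$ queries [Thiessen and Gärtner 2020].

The *BFS-width* of a graph is the largest number of vertices at one distance from one vertex.

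**COROLLARY 8.** *The maximum BFS-width of a connected, undirected, unweighted graph covered by $s$ shortest paths lies between $2^{s-1}$ and $2^{s+O(\log^2s)}$.*

**PROOF.** In the graph above, the vertices $(x,h)$ with $x$ odd are equidistant from $z$. For the upper bound, fix any $z$. From a vertex $v$, move along a cover path while the distance to $z$ can be decreased. This walk never reverses and ends at an entry point. The path, the entry point, the direction, and $\operatorname{dist}(z,v)$ determine $v$. Now apply Theorem 2. $\square$

### 3.2 Limits of the polynomial cases

**THEOREM 9.** *For every $m\ge2$, there is a connected, undirected, unweighted graph of diameter $O(m)$ covered by $3m+1$ shortest paths, with the following property. Learning two classes, each consisting of two disjoint convex regions, requires at least $\frac23m^2-1$ queries given one seed per region.*

**PROOF.** Take a path $u_0\dots u_m$ and vertices $b_1,\dots,b_m$, with $b_i$ adjacent to $u_{i-1}$ and $u_i$. Each of these $2m+1$ vertices is the foot of a new path of length $m$, its *leg*. Make the tops of the legs and one further vertex $z$ a clique. Call this graph $H$.

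Next, take cliques $Z_0,\dots,Z_{m+1}$ of size $m$ and join consecutive cliques completely. Call their union $Z$. For $1\le i\le m$, join $b_i$ to all of $Z_i$.

For $i\ne j$, the distance between $b_i$ and $b_j$ in $H$ is $|i-j|+1$. A path between them with interior in $Z$ has length at least $|i-j|+2$, so $H$ is convex. A path from $Z_i$ to $Z_j$ with nonempty interior in $H$ has length at least $|i-j|+2$, also for $i=j$. Thus $Z$ is convex too.

The legs, one of them extended to $z$, and $m$ paths across $Z$ form a shortest path cover. Every vertex is within distance $m+3$ of $z$.

For $1\le i\le m$ and $v\in Z_i$, give label 1 to $H\cup\{v\}$ and label 0 to the rest. The regions are as follows.

- The class with label 0 splits into $(Z_0\cup\dots\cup Z_i)\setminus\{v\}$ and $Z_{i+1}\cup\dots\cup Z_{m+1}$. Both are convex, since a shortest path in $Z$ has its interior in cliques strictly between those of its ends.
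- The first region with label 1 consists of $z$, the leg of $b_i$, and $v$. It is the unique shortest path from $z$ to $v$.
- The second is the union of the other legs. A shortest path between two of its vertices stays in $H$. It passes neither through $z$ nor along $u_{i-1}b_iu_i$, because both have shortcuts. To leave the region, it must therefore go from another top through the entire leg of $b_i$ to some $u\in\{u_{i-1},u_i\}$, or the reverse. This takes $m+2$ edges, whereas using the leg of $u$ takes at most $m+1$.

Choose as seeds $z$, $u_0$, and one vertex each of $Z_0$ and $Z_{m+1}$. Lemma 6 applies to the $m^2$ choices of $v$. $\square$

Theorem 4 is also tight for two classes. Take a subdivided star with $2s$ arms of length $d/2\ge2$, which is covered by $s$ shortest paths. It has $(d/2)^{2s}$ convex sets that contain the center and no leaf. Distinguishing them takes $\Omega(s\log d)$ binary answers, even with the center and all leaves as seeds.

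Finally, none of our three query bounds extends to arbitrary edge weights. Take a path $q_1\dots q_m$ with unit weights and join a vertex $p$ to every $q_i$ with weight $m$. Two shortest paths cover this graph. For $1<i<m$, the class $\{p,q_i\}$ is convex and its complement consists of two disjoint convex regions. With seeds $p,q_1,q_m$, Lemma 6 gives a lower bound of $\Omega(n)$.

## 4 CONCLUSION

On unweighted undirected graphs with seeds, the shortest path cover bound tolerates one arbitrary class. Two non-convex classes can make the dependence on the cover size exponential, with base exactly 2.

Two gaps remain. We do not know whether the factor $2^{O(\log^2 s)}$ can be made polynomial. Also, our exponential lower bound uses either overlapping regions or a number of disjoint regions that grows with $s$. For a fixed number $r\ge5$ of pairwise disjoint regions, we leave open whether a bound polynomial in $s$ and $\log d$ holds.

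## A COUNTING ENTRY POINTS

We say that $q$ is *$k$-between* $w$ and $v$ if
$$\operatorname{dist}(w,q)+\operatorname{dist}(q,v)\le\operatorname{dist}(w,v)+k.$$
To prove Theorem 2, we find a small set of vertices through which every cover path can be entered with a short detour.

The search of Dumas et al. [2024] has three choices on meeting a new cover path: stay on the old path, or follow the new one in either direction. We merge two of these choices by advancing along both paths together. This is valid away from a small exceptional set, provided that only logarithmically many paths are grouped.

Let $\ell\ge2$ be the least integer with $2^\ell\ge\ell(s+2)$. Then $\ell=O(\log s)$.

### A.1 Parallel paths

A *parametrization* of a cover path $P$ lists its vertices in order as $P(x)$, with $x$ in an interval of integers. Thus $\operatorname{dist}(P(x),P(y))=|x-y|$. A *rung* of two parametrized paths is an integer $x$ for which $P(x)$ and $Q(x)$ are defined and at distance at most one.

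**LEMMA 10.** *For a parametrized cover path $P$ and another cover path $Q$, there are at most seven parametrizations of $Q$ such that, whenever $q\in Q$ and $\operatorname{dist}(P(x),q)\le1$, one of them has $Q(x)=q$.*

**PROOF.** Suppose such pairs $(x,q)$ exist. Take pairs $(x_1,q_1)$ and $(x_2,q_2)$ with smallest and largest $x$. Parametrize $Q$ so that $q_1=Q(x_1)$ and $q_2=Q(y_2)$ with $y_2\ge x_1$. For any two such pairs, the distances along $P$ and along $Q$ differ by at most two. Hence $y_2\ge x_2-2$, and every pair $(x,Q(y))$ satisfies
$$x-4\le y_2-(x_2-x)-2\le y\le x+2.$$
Seven shifts of this parametrization suffice. $\square$

Fix these choices once and call them *admissible* for $P$. Also fix two *standard* parametrizations of each cover path, one per direction.

A *frame* is a sequence $\tau=(P_1,\dots,P_j)$ of distinct parametrized cover paths, with $1\le j\le\ell$. The parametrization of $P_1$ is standard. Each later path has a designated *parent* among its predecessors, and its parametrization is admissible for that parent. There are at most $2s(7s\ell)^{j-1}$ frames with $j$ paths, and so at most $(7s\ell)^\ell$ frames in total.

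A *window* of a frame is an integer interval containing a rung of every parent–child pair. A *monotone walk* follows paths of the frame in increasing direction and switches between parent and child at rungs, fewer than $\ell$ times. A monotone walk from coordinate $x$ to coordinate $y$ has length at most $y-x+\ell$ and visits every coordinate in $[x,y]$.

The next lemma makes equal coordinates behave approximately like the shadows that Aigner and Fromme [1984] use to guard shortest paths.

**LEMMA 11.** *Every frame $\tau$ with at least two paths has a set $E_\tau$ of at most $2\ell$ integers with the following property. If a window $[a,x]$ avoids $E_\tau$, then*
$$\operatorname{dist}(P(x),Q(y))\ge|x-y|-\ell$$
*for all paths $P,Q$ of $\tau$ and all $y$ for which both vertices are defined.*

**PROOF.** Choose up to $\ell$ windows $W_1,W_2,\dots$ greedily. The window $W_t$ has the smallest right end among the windows entirely to the right of $W_{t-1}$, with no restriction for $t=1$. Put their right ends into $E_\tau$. Do the same from the right, using left ends.

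Suppose a window $W=[a,x]$ avoids $E_\tau$. If $W$ is eligible at step $t$, then $W_t$ exists and its right end is at most $x$. This end is not in $W$, so $W$ is eligible at the next step. Thus $\ell$ disjoint windows lie to the left of $W$. Likewise, $\ell$ disjoint windows lie to its right.

The claim is trivial for $P=Q$. Otherwise follow the parent tree from $Q$ to $P$, making the $t$-th switch in $W_t$. This gives a monotone walk from some $Q(x')$ to $P(x)$, with $x'\le x$. For $y\ge x$,
$$y-x'=\operatorname{dist}(Q(x'),Q(y))\le x-x'+\ell+\operatorname{dist}(P(x),Q(y)),$$
as required. For $y\le x$, use the windows on the right to get a monotone walk from $P(x)$ to some $Q(x'')$ with $x''\ge x$. Then $x''-y\le\operatorname{dist}(Q(y),P(x))+x''-x+\ell$. $\square$

Call a vertex *exceptional* if it equals $P(e)$ for some frame $\tau$, some path $P$ of $\tau$, and some $e\in E_\tau$. There are at most $2\ell^2(7s\ell)^\ell=2^{O(\log^2s)}$ exceptional vertices.

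### A.2 A nearly binary search

Put $D=3s\ell$.

**LEMMA 12.** *Every vertex $w$ has a set $M_w\ni w$ of at most $3\cdot2^s$ vertices with the following property. For every $P\in\mathcal S$ and $v\in P$, some vertex of $M_w\cap P$ or some exceptional vertex is $D$-between $w$ and $v$.*

**PROOF.** Write $f=\operatorname{dist}(w,\cdot)$. We construct $M_w$ by a branching search.

*States.* A state $(\tau,a,x,\mathcal F)$ consists of a frame $\tau=(P_1,\dots,P_j)$, integers $a\le x$, and a family $\mathcal F$ of cover paths outside $\tau$. We require that $P_1(a)$ is defined and that there are integers $a=x_1\le\dots\le x_j=x$, where $x_i$ is a rung of $P_i$ and its parent for $i\ge2$.

Thus $[a,x]$ is a window. Moreover, a monotone walk leads from $P_1(a)$ to every defined $P_i(y)$ with $y\ge x$. Setting $T(y)=f(P_1(a))+y-a$, we obtain
$$f(P_i(y))\le T(y)+\ell\qquad(y\ge x).\tag{1}$$
A *fresh state at $u$* has a single path, in a specified direction, and $a=x$ is the coordinate of $u$.

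*The search.* Choose a cover path $P_0$ through $w$ and put $w$ into $M_w$. Start with the two fresh states at $w$ on $P_0$, both with family $\mathcal S\setminus\{P_0\}$. Expand each state as follows.

- If $j<\ell$, *extend* it. Let $x^*\ge x$ be the least coordinate at which a path of $\tau$ is within distance one of some $Q\in\mathcal F$. If there is none, stop. Otherwise append $Q$, with that path as parent and an admissible parametrization making $x^*$ a rung. Call the new frame $\tau'$ and put $Q(x^*)$ into $M_w$. The first child is $(\tau',a,x^*,\mathcal F\setminus\{Q\})$. The second is the fresh state at $Q(x^*)$ on $Q$ in the decreasing direction, also with family $\mathcal F\setminus\{Q\}$.
- If $j=\ell$, *split* it. For each defined $P_i(x)$, create the fresh state at that vertex on $P_i$ in the increasing direction, with family $\mathcal F$.

Each branch has at most $s-1$ extensions. Every split directly follows an extension, so each branch also has at most $s-1$ splits.

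*Size.* Let $N(m)$ be one plus the maximum number of vertices added by a fresh state with $|\mathcal F|\le m$ and its descendants. Follow its chain of first children. The $i$-th extension adds one vertex and creates a fresh state with at most $m-i$ paths in its family. For $m<\ell-1$, this gives $N(m)\le1+\sum_{i=1}^mN(m-i)$, and hence $N(m)\le2^m$. For $m\ge\ell-1$, the chain may end in a split, giving
$$N(m)\le\sum_{i=1}^{\ell-1}N(m-i)+\ell N(m-\ell+1).$$
Let $\beta=2+2/s$. By the choice of $\ell$,
$$\sum_{i\ge1}\beta^{-i}+\ell\beta^{1-\ell}\le\frac{s}{s+2}+\frac{2}{s+2}=1.$$
Induction yields $N(m)\le\beta^m$. Hence $|M_w|\le2\beta^{s-1}<3\cdot2^s$.

*Correctness.* Fix $P$ and $v\in P$. If $P=P_0$, the vertex $w$ suffices. Otherwise, say that a state *tracks $v$ with error $k$* if $P\in\mathcal F$ and there is a walk $\omega$ from some $P_i(y)$ to $v$ such that:

- $y\ge x$;
- every vertex of $\omega$ after the first lies on a path of $\mathcal F$;
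- $T(y)+|\omega|\le f(v)+k$, where $|\omega|$ is the length of $\omega$.

One initial state tracks $v$ with error zero. To see this, take a shortest path from $w$ to $v$ and let $\omega$ start at its last vertex on $P_0$.

Suppose a state tracks $v$ with error $k$. Note that $P_i$ is defined on all of $[x_i,y]$. If the state is split, (1) shows that the child at $P_i(x)$ tracks $v$ with error $k+\ell$.

Suppose instead that $j<\ell$. The vertex $P_i(y)$ is within distance one of a path of $\mathcal F$. This also holds when $\omega$ is trivial, as $v\in P\in\mathcal F$. So the extension takes place and $x^*\le y$. There are three cases.

*Case 1: $[a,x^*]$ meets $E_{\tau'}$.* The monotone walk from $P_1(a)$ to $P_i(y)$ visits an exceptional vertex. Prepend a shortest path from $w$ and append $\omega$. The resulting walk has length at most $f(v)+k+\ell$. The exceptional vertex is therefore $(k+\ell)$-between $w$ and $v$, and we stop.

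*Case 2: $[a,x^*]$ avoids $E_{\tau'}$ and $\omega$ avoids $Q$.* Then $P\ne Q$, and the first child tracks $v$ with error $k$.

*Case 3: $[a,x^*]$ avoids $E_{\tau'}$ and $\omega$ meets $Q$.* Let $Q(y')$ be the last vertex of $\omega$ on $Q$, and let $\omega'$ be the rest of $\omega$ from there. Lemma 11 for $\tau'$ gives
$$y-x^*+|\omega|-|\omega'|\ge\operatorname{dist}(P_i(x^*),Q(y'))\ge|y'-x^*|-\ell.$$
Consequently,
$$T(x^*)+|y'-x^*|+|\omega'|\le f(v)+k+\ell.$$
Also, $f(Q(x^*))\le T(x^*)+\ell$ by (1) for the first child. If $P=Q$, then $Q(y')=v$. So $Q(x^*)\in M_w\cap P$ is $(k+2\ell)$-between $w$ and $v$, and we stop. If $P\ne Q$, then $\omega'$ shows that a child tracks $v$ with error $k+2\ell$. This is the first child when $y'\ge x^*$ and the second otherwise.

The search is finite, so this descent reaches one of the two stopping cases. Each extension adds at most $2\ell$ to the error and each split at most $\ell$. The final error is at most $D$. $\square$

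### A.3 Removing the exceptions

**PROOF OF THEOREM 2.** Fix a vertex $z$. Let $\Sigma$ consist of $z$ and all vertices within distance $D+1$ of an exceptional vertex. A ball of this radius contains at most $2D+3$ vertices of each cover path, so $|\Sigma|=2^{O(\log^2s)}$. Put
$$M=\bigcup_{w\in\Sigma}M_w\supseteq\Sigma,\qquad K=|\Sigma|D.$$

We claim that for every $P\in\mathcal S$ and $v\in P$, some $q\in M\cap P$ is $K$-between $z$ and $v$. Start with $w_0=z$. Given $w_t\in\Sigma$, stop if some $q\in M\cap P$ is $D$-between $w_t$ and $v$. Otherwise $w_t\ne v$, and Lemma 12 gives an exceptional vertex $u$ that is $D$-between $w_t$ and $v$.

Move from $u$ along a shortest path towards $v$ for $\min\{D+1,\operatorname{dist}(u,v)\}$ steps, and call the result $w_{t+1}$. This vertex lies in $\Sigma$ and is $D$-between $w_t$ and $v$. It is strictly closer to $v$ than $w_t$ is, because $\operatorname{dist}(u,v)\le\operatorname{dist}(w_t,v)+D$. The vertices $w_t$ are therefore distinct, and the process stops within $|\Sigma|$ rounds. Adding the detours proves the claim.

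Finally, fix $P$ and $q\in M\cap P$. As $v$ moves away from $q$ along $P$, the quantity
$$\operatorname{dist}(z,q)+\operatorname{dist}(q,v)-\operatorname{dist}(z,v)$$
starts at zero and never decreases. It increases by at least one whenever $v$ arrives at an entry point of $z$. Thus $q$ is $K$-between $z$ and at most $2K+1$ entry points on $P$. By the claim, the total number of entry points is at most
$$s|M|(2K+1)\le3s\,2^s\,|\Sigma|\,(2|\Sigma|D+1)=2^{s+O(\log^2s)}.\qquad\square$$
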